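# A short convergence proof for the nested primal–dual iterated Tikhonov method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aleotti, Bonettini, Donatelli, Prato and Rebegoldi introduced a nested primal–dual method for minimizing the sum of a convex function with Lipschitz continuous gradient and a convex function composed with a linear map. It combines a fixed number of warm-started inner iterations with extrapolation, variable metrics and backtracking. Their main theorem states that the iterates converge to a saddle point, provided that one exists, the extrapolation steps are summable, and the scaling matrices are uniformly positive definite and nonincreasing up to summable relative errors. We give a short proof of the whole theorem under the same assumptions. Each inner iteration is read as a forward–backward step in a block diagonal metric, and these metrics are rescaled into a nonincreasing family of norms. The theorem then follows from the triangle inequality and the convergence of a monotone real sequence. Only textbook facts of convex analysis and linear algebra are quoted.

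**Keywords** Primal–dual methods · Variable metric · Warm start · Fejér monotonicity · Iterated Tikhonov

## 1 Introduction

This paper concerns the composite problem

$$\min_{u\in\mathbb R^d}\ f(u)+h(Wu),\tag{1}$$

with a smooth convex data term $f$, a convex penalty $h$ that may take the value $+\infty$, and a matrix $W\in\mathbb R^{d'\times d}$. Total Variation image deblurring is a typical example. There the proximal operator of $h\circ W$ has no closed form, so a proximal–gradient method with extrapolation and variable metric has to be run inexactly:

$$\bar u_n=u_n+\gamma_n(u_n-u_{n-1}),\qquad u_{n+1}\approx\operatorname{prox}^{P_n}_{\alpha_nh\circ W}\big(\bar u_n-\alpha_nP_n^{-1}\nabla f(\bar u_n)\big).\tag{2}$$

Here the proximal operator is taken in the norm induced by a positive definite matrix $P_n$.

Aleotti, Bonettini, Donatelli, Prato and Rebegoldi [1] realize (2) by a fixed number of primal–dual iterations, started from the last available dual vector, and select $\alpha_n$ by backtracking. Although no accuracy is imposed on the inner loop, they show that the iterates converge [1, Theorem 1].

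Their proof first establishes three inequalities for the Lagrangian at averaged primal and dual iterates [1, Lemma 10 and Appendix A]. It obtains boundedness by unrolling a recursion for squared distances and applying a lemma of Schmidt, Le Roux and Bach. A lemma of Polyak then gives convergence of the distances. Finally, a second summation and a convergence lemma for sequences of matrices identify the limit points.

**Contribution.** We prove all three statements of [1, Theorem 1] under the original hypotheses, which are recalled below as Assumptions 1 and 2. The proof rests on two observations.

1. The inner iterate $(u_n^k,v_n^k)$ is an exact forward–backward step from the point $(\bar u_n,v_n^{k-1})$, in a metric that does not depend on $k$. When this step is compared with a saddle point, the coupling terms cancel. The remaining gradient term is affine in $u_n^k$, so its average over $k$ is controlled by the backtracking test (Lemma 1).
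2. After multiplication by scalars that converge to a positive limit, the metrics are nonincreasing (Lemma 2).

The *unsquared* distances $r_n$ to a saddle point therefore satisfy $r_{n+1}\le r_n+e_n$ with $\sum_n e_n<\infty$. This removes the Lagrangian estimates, the averaged dual iterates, the unrolled recursion, the second summation, and the three auxiliary results [1, Lemmas 4–6].

**Related work.** To our knowledge, the proof in [1] is the only earlier proof of the full theorem; the later paper [2] quotes the result from there.

Chen and Loris [3] analysed the warm start with constant steplengths, the Euclidean metric and no extrapolation, while allowing a second nonsmooth term. The weighted distance used below, the convexity estimate for the averaged primal iterate and the closing limit point argument already appear in their work. Their proof uses cocoercivity of $\nabla f$ together with a steplength bound in terms of the global Lipschitz constant, which a steplength accepted by backtracking need not satisfy. Bonettini, Prato and Rebegoldi [4] added extrapolation, and the proof in [1] extends theirs.

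With one inner iteration, the basic method is that of Loris and Verhoeven [5]. Combettes, Condat, Pesquet and Vũ [6, Sect. 4.3] identified it as a forward–backward method in a block diagonal metric. Our first observation applies their idea inside the inner loop. Their convergence result covers neither several inner iterations nor backtracking, and we do not use it.

The remaining ideas are also borrowed. We combine the backtracking test with convexity as Beck and Teboulle do [7]. The last part of the proof is a quasi-Fejér argument in the spirit of [8], written out in full, and rescaling by a convergent product is a standard device in such arguments. Extrapolation has been treated as a summable perturbation before, for instance in [9].

**Paper organization.** Section 2 fixes the notation and the assumptions on the problem. Section 3 states the method and contains the complete proof. Section 4 applies the argument to the iterated Tikhonov matrices, and Section 5 concludes.

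## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $I$ for an identity matrix, and $Q\preceq Q'$ when the symmetric matrix $Q'-Q$ is positive semidefinite. On positive definite matrices, inversion reverses this order. For a symmetric positive definite $Q$ we set $\|x\|_Q^2=\langle Qx,x\rangle$. Expanding the squares gives

$$2\langle Q(x-y),y-w\rangle=\|x-w\|_Q^2-\|y-w\|_Q^2-\|x-y\|_Q^2.\tag{3}$$

### 2.1 Basic definitions and results

Let $\varphi$ be proper, convex and lower semicontinuous. We use the following standard facts [10].

- The conjugate $\varphi^*(v)=\sup_x\{\langle v,x\rangle-\varphi(x)\}$ is proper, convex and lower semicontinuous.
- The subdifferential $\partial\varphi$ has a closed graph and is monotone: $\langle w-w',x-x'\rangle\ge0$ whenever $w\in\partial\varphi(x)$ and $w'\in\partial\varphi(x')$.
- For $\sigma>0$, the unique minimizer $y=\operatorname{prox}_{\sigma\varphi}(x)$ of $\sigma\varphi+\frac12\|\cdot-x\|^2$ is characterized by $x-y\in\sigma\partial\varphi(y)$.

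If $\nabla f$ is $L$-Lipschitz continuous, integration along a segment gives the descent lemma

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .$$

### 2.2 Problem formulation

The following are the hypotheses of [1]. There the convexity of $f$ is part of the problem statement, and $W\ne0$ is implicit in the definition of the dual steplength.

**Assumption 1**

- (i) $f:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz continuous gradient, with $L>0$.
- (ii) $h:\mathbb R^{d'}\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
- (iii) $W\neq0$, and the range of $W$ meets the relative interior of $\operatorname{dom}h$.
- (iv) The minimum in (1) is attained.

The primal–dual form of (1) is

$$\min_{u\in\mathbb R^d}\max_{v\in\mathbb R^{d'}}\ f(u)+\langle Wu,v\rangle-h^*(v).\tag{4}$$

A solution of (4) means a saddle point. By Fermat's rule in each variable, $(\hat u,\hat v)$ is a solution exactly when

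$$\nabla f(\hat u)+W^T\hat v=0,\qquad W\hat u\in\partial h^*(\hat v).\tag{5}$$

In that case $\hat u$ solves (1). Under Assumption 1 a solution of (4) exists, by the sum and chain rules for subdifferentials and the identity $\partial h^*=(\partial h)^{-1}$ [10, Theorems 23.8, 23.9 and 23.5].

## 3 The nested primal–dual variable metric method

### 3.1 The method

Algorithm 1 below is [1, Algorithm 1]. We write $K$ for its $k_{\max}$, and we express the backtracking through $\alpha_n$ instead of $L_n=\epsilon/\alpha_n$.

---

**Algorithm 1**

Fix an integer $K\ge1$, numbers $\epsilon,\delta\in(0,1)$ and $\eta,\alpha_{-1}>0$, a symmetric matrix $P_{-1}\succeq\eta I$, and vectors $u_{-1}=u_0\in\mathbb R^d$, $v_0^0\in\mathbb R^{d'}$. For every $n\ge-1$, let $\beta_n=\epsilon/(\|P_n^{-1}\|\,\|W\|^2)$.

For $n=0,1,\dots$

1. Select $\gamma_n\ge0$ and a symmetric $P_n\succeq\eta I$. Put $\bar u_n=u_n+\gamma_n(u_n-u_{n-1})$ and $\alpha_n=\alpha_{n-1}$.
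2. Starting from $v_n^0$, compute alternately
$$u_n^k=\bar u_n-\alpha_nP_n^{-1}\big(\nabla f(\bar u_n)+W^Tv_n^k\big),\qquad k=0,\dots,K,\tag{6}$$
$$v_n^{k}=\operatorname{prox}_{\beta_n\alpha_n^{-1}h^*}\big(v_n^{k-1}+\beta_n\alpha_n^{-1}Wu_n^{k-1}\big),\qquad k=1,\dots,K.\tag{7}$$
3. Put $u_{n+1}=\frac1K\sum_{k=1}^Ku_n^k$ and $v_{n+1}^0=v_n^K$.
4. Accept these values if
$$f(u_{n+1})\le f(\bar u_n)+\langle\nabla f(\bar u_n),u_{n+1}-\bar u_n\rangle+\frac{\epsilon}{2\alpha_n}\|u_{n+1}-\bar u_n\|_{P_n}^2.\tag{8}$$
Otherwise replace $\alpha_n$ by $\delta\alpha_n$ and return to Step 2.

---

**Remark 1** As in [1, Remark 1], the descent lemma and $P_n\succeq\eta I$ show that (8) holds whenever $\alpha_n\le\epsilon\eta/L$. Hence the backtracking terminates, and the accepted steplengths satisfy

$$0<\underline\alpha:=\min\{\alpha_{-1},\delta\epsilon\eta/L\}\le\alpha_n\le\alpha_{n-1}.\tag{9}$$

The definition of $\beta_n$ gives

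$$\beta_n=\frac{\epsilon\,\lambda_{\min}(P_n)}{\|W\|^2}\ge\underline\beta:=\frac{\epsilon\eta}{\|W\|^2},\qquad\beta_n\|WP_n^{-1}W^T\|\le\epsilon.\tag{10}$$

From now on, all symbols denote accepted values.

### 3.2 Convergence analysis

Put $z_n=(u_n,v_n^0)$, $\bar z_n=(\bar u_n,v_n^0)$ and $\tau_n=\alpha_n\beta_n$. For $n\ge-1$ define

$$D_n=I-\beta_nWP_n^{-1}W^T,\qquad A_n=\beta_nP_n,\qquad B_n=\alpha_n^2D_n,\qquad M_n=\begin{pmatrix}KA_n&0\\0&B_n\end{pmatrix}.$$

By (9) and (10), there is a constant $m>0$ such that, for all $n$,

$$D_n\succeq(1-\epsilon)I,\qquad A_n\succeq mI,\qquad B_n\succeq mI.\tag{11}$$

The first lemma describes one outer iteration.

**Lemma 1** *Let Assumption 1 hold and let $n\ge0$.*

*(i) For $k=1,\dots,K$,*

$$A_n(\bar u_n-u_n^k)=\tau_n\big(\nabla f(\bar u_n)+W^Tv_n^k\big),\qquad B_n(v_n^{k-1}-v_n^k)\in\tau_n\big(\partial h^*(v_n^k)-Wu_n^k\big).\tag{12}$$

*(ii) Every solution $\hat z=(\hat u,\hat v)$ of (4) satisfies*

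$$\|z_{n+1}-\hat z\|_{M_n}^2+R_n\le\|\bar z_n-\hat z\|_{M_n}^2,\tag{13}$$

*where*

$$R_n=\sum_{k=1}^K\Big((1-\epsilon)\|u_n^k-\bar u_n\|_{A_n}^2+\|v_n^k-v_n^{k-1}\|_{B_n}^2\Big).$$

*Proof* We drop the index $n$ and write $u^+=u_{n+1}$.

(i) The equation is (6) multiplied by $\beta P$. The optimality condition for (7), multiplied by $\alpha^2$, reads

$$\alpha^2(v^{k-1}-v^k)+\tau Wu^{k-1}\in\tau\,\partial h^*(v^k).$$

By (6), $u^{k-1}=u^k-\alpha P^{-1}W^T(v^{k-1}-v^k)$. Substituting this gives the inclusion.

(ii) Let $g=\nabla f(\bar u)-\nabla f(\hat u)$. Comparing (12) with (5), and using the monotonicity of $\partial h^*$ in the second line, we get

$$\begin{aligned}
\langle A(\bar u-u^k),u^k-\hat u\rangle&=\tau\langle g,u^k-\hat u\rangle+\tau\langle W(u^k-\hat u),v^k-\hat v\rangle,\\
\langle B(v^{k-1}-v^k),v^k-\hat v\rangle&\ge-\tau\langle W(u^k-\hat u),v^k-\hat v\rangle .
\end{aligned}$$

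Add the two lines, so that the coupling terms cancel. Apply (3) to both terms on the left and sum over $k=1,\dots,K$. The distances to $\hat v$ telescope and $\sum_{k=1}^Ku^k=Ku^+$, so

$$\begin{aligned}
\|\bar z-\hat z\|_M^2\ge{}&\sum_{k=1}^K\|u^k-\hat u\|_A^2+\|v^K-\hat v\|_B^2\\
&+\sum_{k=1}^K\Big(\|u^k-\bar u\|_A^2+\|v^k-v^{k-1}\|_B^2\Big)+2K\tau\langle g,u^+-\hat u\rangle .
\end{aligned}\tag{14}$$

To bound the last term, note that

$$\langle\nabla f(\hat u),u^+-\hat u\rangle\le f(u^+)-f(\hat u)\le\langle\nabla f(\bar u),u^+-\hat u\rangle+\frac{\epsilon}{2\alpha}\|u^+-\bar u\|_P^2 .$$

The first inequality is the convexity of $f$. The second is the sum of (8) and the convexity inequality $f(\bar u)-f(\hat u)\le\langle\nabla f(\bar u),\bar u-\hat u\rangle$. Multiplying by $2\tau$ gives

$$2\tau\langle g,u^+-\hat u\rangle\ge-\epsilon\|u^+-\bar u\|_A^2.\tag{15}$$

Finally, the convexity of the squared norm gives $K\|u^+-x\|_A^2\le\sum_{k=1}^K\|u^k-x\|_A^2$ for every $x$. With $x=\hat u$, this shows that the first line on the right of (14) is at least $\|z_{n+1}-\hat z\|_M^2$. With $x=\bar u$ and (15), it shows that the second line is at least $R_n$. $\square$

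To link consecutive iterations we need the conditions of [1] on the extrapolation parameters and the scaling matrices.

**Assumption 2**

- (i) $\sum_{n\ge0}\gamma_n\|u_n-u_{n-1}\|<\infty$.
- (ii) There are numbers $\zeta_{n-1}\ge0$ with $\sum_{n\ge0}\zeta_{n-1}<\infty$ and $P_n\preceq(1+\zeta_{n-1})P_{n-1}$ for all $n\ge0$.

**Lemma 2** *Under Assumptions 1 and 2(ii), there is a nonincreasing sequence $\{c_n\}_{n\ge-1}$ with $c_{-1}=1$ and limit $c>0$ such that $c_nM_n\preceq c_{n-1}M_{n-1}$ for all $n\ge0$.*

*Proof* Put $s_n=1+\zeta_{n-1}$, $t_n=s_n\beta_{n-1}/\beta_n$ and $p=1/(1-\epsilon)$. From $P_n\preceq s_nP_{n-1}$ and (10) we get $\beta_n\le s_n\beta_{n-1}$. Hence $t_n\ge1$ and $A_n\preceq s_n^2A_{n-1}$.

Inverting $P_n\preceq s_nP_{n-1}$ gives $\beta_{n-1}P_{n-1}^{-1}\preceq t_n\beta_nP_n^{-1}$, and therefore $I-D_{n-1}\preceq t_n(I-D_n)$. Using $I\preceq pD_{n-1}$ from (11) and then Bernoulli's inequality, we obtain

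$$D_n\preceq t_nD_n\preceq D_{n-1}+(t_n-1)I\preceq\big(1+p(t_n-1)\big)D_{n-1}\preceq t_n^{\,p}D_{n-1}.$$

Since $\alpha_n\le\alpha_{n-1}$, it follows that $M_n\preceq s_n^2t_n^{\,p}M_{n-1}$. We may thus take $c_n=\prod_{j=0}^ns_j^{-2}t_j^{-p}$. The limit is positive because

$$\prod_{j=0}^ns_j\le S:=\exp\Big(\sum_{j\ge0}\zeta_{j-1}\Big),\qquad\prod_{j=0}^nt_j=\frac{\beta_{-1}}{\beta_n}\prod_{j=0}^ns_j\le\frac{\beta_{-1}S}{\underline\beta}.\qquad\square$$

**Remark 2** The corresponding estimate for $D_n$ in [1, Remark 4] multiplies an upper bound by $\beta_{n-1}-\beta_n$, which can be negative under Assumption 2(ii). That step can be repaired by taking the positive part. Lemma 2 needs no condition on this sign.

We can now prove [1, Theorem 1].

**Theorem 1** *Let $\{(u_n,v_n^0)\}_{n\ge0}$ be generated by Algorithm 1, and let Assumptions 1 and 2 hold. Then:*

*(i) $\{(u_n,v_n^0)\}_{n\ge0}$ is bounded;*

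*(ii) for every solution $(\hat u,\hat v)$ of (4), the quantity*

$$\beta_{n-1}K\|\hat u-u_n\|_{P_{n-1}}^2+\alpha_{n-1}^2\|\hat v-v_n^0\|_{D_{n-1}}^2$$

*has a finite limit as $n\to\infty$;*

*(iii) $\{(u_n,v_n^0)\}_{n\ge0}$ converges to a solution of (4).*

All three items come from inequality (17) below. It shows that the distance to each solution converges, which gives (i) and (ii). It also forces $R_n\to0$, which gives (iii).

*Proof* By Lemma 2 and (11), the norms $|z|_n=\sqrt{c_n}\,\|z\|_{M_n}$ satisfy

$$\sqrt{cm}\,\|z\|\le|z|_n\le|z|_{n-1}\le|z|_{-1},\qquad n\ge0.\tag{16}$$

Let $\hat z$ be any solution of (4), and put $r_n=|z_n-\hat z|_{n-1}$ and $e_n=|\bar z_n-z_n|_{-1}$. Since $\bar z_n-z_n=(\gamma_n(u_n-u_{n-1}),0)$, Assumption 2(i) gives $\sum_ne_n<\infty$. Multiply (13) by $c_n\ge c$, and use the triangle inequality and (16):

$$r_{n+1}^2+cR_n\le|\bar z_n-\hat z|_n^2\le(r_n+e_n)^2.\tag{17}$$

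In particular $r_{n+1}\le r_n+e_n$. So the nonnegative sequence $r_n+\sum_{j\ge n}e_j$ is nonincreasing, and $r_n$ converges.

(i) By (16), $\|z_n-\hat z\|\le r_n/\sqrt{cm}$, which is bounded.

(ii) The quantity in question equals $r_n^2/c_{n-1}$, and $c_{n-1}\to c>0$.

(iii) By (17), $cR_n\le(r_n+e_n)^2-r_{n+1}^2\to0$. In view of (11), this gives $u_n^1-\bar u_n\to0$ and $v_n^1-v_n^0\to0$. Also $\bar u_n-u_n\to0$. By (i), some subsequence of $\{z_n\}$ converges to a point $z^\dagger=(u^\dagger,v^\dagger)$. Along it, $\bar u_n$ and $u_n^1$ tend to $u^\dagger$, and $v_n^1$ tends to $v^\dagger$.

Take $k=1$ in (12) and divide by $\tau_n\ge\underline\alpha\,\underline\beta$. Both left-hand sides tend to zero, since $M_n\preceq c^{-1}M_{-1}$ bounds $A_n$ and $B_n$. As $\nabla f$ is continuous and $\partial h^*$ has a closed graph, passing to the limit along the subsequence shows that $z^\dagger$ satisfies (5).

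We may therefore choose $\hat z=z^\dagger$. Then $r_n$ converges, and $r_n\le|z_n-z^\dagger|_{-1}$ tends to zero along the subsequence. Hence $r_n\to0$, and $z_n\to z^\dagger$ by (16). $\square$

## 4 Application to image deblurring

For deblurring, the authors of [1] take $f(u)=\frac12\|Hu-b\|^2$, where $H$ is the blurring matrix, and the iterated Tikhonov matrices $P_n=H^TH+\nu_nI$. Their implementation uses a dual steplength proportional to $\nu_n$ rather than to $\lambda_{\min}(P_n)$ [1, Sect. 4.1]. The proof above covers this choice as well, because it uses only three properties of $\beta_n$:

$$\inf_n\beta_n>0,\qquad\beta_n\le(1+\zeta_{n-1})\beta_{n-1},\qquad\beta_n\|WP_n^{-1}W^T\|\le\epsilon.\tag{18}$$

**Corollary 1** *Let $\nu_n\ge\eta$ for all $n\ge-1$, with $\sum_{n\ge0}|\nu_n-\nu_{n-1}|<\infty$, and let $\omega\ge\|W\|^2$. Run Algorithm 1 with $P_n=H^TH+\nu_nI$ and with $\beta_n$ replaced by $\epsilon\nu_n/\omega$. If Assumptions 1 and 2(i) hold, then so do the conclusions of Theorem 1.*

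*Proof* With $\zeta_{n-1}=|\nu_n-\nu_{n-1}|/\eta$ we have $\nu_n\le(1+\zeta_{n-1})\nu_{n-1}$. This yields Assumption 2(ii), as in [1, Lemma 11] for monotone $\nu_n$, and also the second property in (18). The other two follow from $\nu_n\ge\eta$ and $\|P_n^{-1}\|\le1/\nu_n$. $\square$

## 5 Conclusions and future work

Under its original assumptions, the convergence theorem of [1] reduces to one monotonicity inequality for the inner steps and one comparison of consecutive metrics. The inner loop enters through a telescoping sum, the backtracking through (9) and (15), and the extrapolation through the triangle inequality.

The derivation of (12) relies on the primal update (6) being affine in the dual variable. This fails when the update contains a projection or another proximal step, as in [3]. We have not addressed whether that setting, with backtracking and variable metrics, admits an equally short analysis.
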